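# Contamination Estimation to Within a Bounded Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contamination of a categorical dataset can be measured by the least number $c^*$ of points whose removal lets the rest pass an exact goodness-of-fit test. Malloy, Alfeld and Barford bounded $c^*$ from below by convex programming. For a model consisting of one distribution, their bound on $c^*/p$ converges at rate $O(\sqrt{\log(p)/p})$, where $p$ is the size of the dataset. We give an explicit lower bound, obtained from one convex program, that is within $O(1/p)$ of $c^*/p$. This holds for every dataset and every compact convex model whose probabilities are at least $q>0$. At a fixed significance level, a variant finds $c^*$ to within $O(1/q)$ samples, with a constant independent of the number of categories. Achieving error below a small constant times $1/q$ is NP-hard. We also determine the exact rate and constant of convergence to the separation distance.

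## I. Introduction

A goodness-of-fit test can show that a dataset departs from its model, but it does not say how much of the data is responsible. In network measurement and similar applications, that amount is often the quantity of interest.

Malloy, Alfeld and Barford [1] measure it by the number $c^*$ of points that must be removed before the exact multinomial test accepts. They ask when $c^*$ can be computed efficiently. Their method replaces the test by a large deviations bound and the choice of points by a convex program, which gives a lower bound $\alpha_{\mathrm L}$ on the contaminated fraction. Their main theorem concerns a single model distribution and a fixed empirical distribution. It states that $\alpha_{\mathrm L}$ approaches the separation distance at rate $O(\sqrt{\log(p)/p})$. This locates $c^*$ to within $O(\sqrt{p\log p})$ samples.

In this paper we locate $c^*$ to within a number of samples that does not grow with $p$. The guarantee is nonasymptotic, uniform in the data, and valid for convex families of model distributions. If half a count is first added to each category, the error is $O(1/q)$ however many categories there are, where $q$ is the smallest model probability. No polynomial-time algorithm improves this order uniformly unless P = NP.

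Removing the logarithm from the large deviations bound would not be enough. We show that $c^*/p$ itself differs from the separation distance by order $p^{-1/2}$, and that any constant error in the threshold costs order $\sqrt p$ samples. We therefore enclose the acceptance region of the exact test between two nearly equal Kullback–Leibler (KL) balls. We then round the solution of the relaxation to a subsample that the test accepts.

## II. Quantifying Contamination

### A. Notation

There are $n\ge2$ categories and $p$ samples, with counts $x\in\mathbb N^n$ and empirical distribution $\widehat P=x/p$. For a vector $z\ge0$, write $|z|=\sum_i z_i$. Vector inequalities and the shift $z+\frac12$ are coordinatewise. The Euclidean norm is $\|\cdot\|$, and the $L^r$ norm of a random variable is $\|\cdot\|_r$. The letter $C$ denotes an absolute constant that may change between occurrences.

Let $d(a,b)=a\log(a/b)-a+b$. For a distribution $Q$, put $G_Q(z)=|z|\,D(z/|z|\,\|\,Q)$, where $D$ is the KL divergence and $G_Q(0)=0$. The function $G_Q$ is convex and positively homogeneous, and

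$$\sum_i d(z_i,\tau Q_i)=G_Q(z)+d(|z|,\tau).\tag{1}$$

We use the elementary inequalities

$$\max\Big\{\frac{(b-a)_+^2}{2b},\ \frac{\min(a,b)}2\log^2\frac ab,\ (\sqrt a-\sqrt b)^2\Big\}\le d(a,b)\le\frac{(a-b)^2}{b}.\tag{2}$$

The significance level is $\epsilon\in(0,\frac12]$. Define $\rho>0$ by $\mathbb P(\chi^2_{n-1}>\rho^2)=\epsilon$, and set

$$t=\rho^2/2,\qquad r=2+\log(1/\epsilon),\qquad \lambda_\star=25\rho^2+40\sqrt n.$$

The median of $\chi^2_k$ is at least $k-\frac23$ [2]. This and Chernoff's bound give

$$n/12\le t\le n+2r.\tag{3}$$

### B. Quantifying Contamination

The model $\mathcal Q$ is a compact convex set of distributions. Let $q=\min_{Q\in\mathcal Q}\min_iQ_i$, so that $n\le1/q$. We assume $q>0$ except in Proposition 1. For a single model distribution this loses nothing, since points outside its support must be discarded in any case.

For $y\in\mathbb N^n$, let $Y$ be multinomial with $|y|$ trials and parameter $Q$, and let $f_Q$ be its mass function. The exact $p$-value of $y$ is
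$$\pi_Q(y)=\mathbb P\big(f_Q(Y)\le f_Q(y)\big).$$

**Definition 1** (following [1]). A count vector $y$ is *typical* if $\pi_Q(y)\ge\epsilon$ for some $Q\in\mathcal Q$. Otherwise it is *contaminated*.

Since $\pi_Q(y)$ is upper semicontinuous in $Q$, typicality is the same as $\sup_Q\pi_Q(y)\ge\epsilon$. Whenever we prove typicality, we prove that $\mathbb P(f_Q(Y)<f_Q(y))\ge\epsilon$. Our results therefore hold however ties between equally likely outcomes are ordered.

The quantity to be computed is
$$c^*=p-m^*,\qquad m^*=\max\{|y|:\ y\in\mathbb N^n,\ y\le x,\ y\text{ typical}\}.$$
The empty sample is typical. We work with the integer $c^*$ itself, rather than the continuous approximation to $c^*/p$ also considered in [1].

### C. Separation Distance

The fraction of mass that must be removed to match the model exactly is
$$\kappa=\min_{Q\in\mathcal Q}\ \max_{i:\,Q_i>0}\big(1-\widehat P_i/Q_i\big).$$
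The bound $\alpha_{\mathrm L}$ of [1] is the largest $\alpha$ for which $m=p(1-\alpha)$ satisfies

$$\min\{G_Q(z):\ 0\le z\le x,\ |z|=m,\ Q\in\mathcal Q\}\ \ge\ \log(1/\epsilon)+2n\log(m+1).\tag{4}$$

Theorem 2 of [1] states that $\kappa-\alpha_{\mathrm L}=O(\sqrt{\log(p)/p})$ when $\mathcal Q=\{Q^0\}$ and $\widehat P$ is fixed.

### D. Convex Relaxations

Our first tool replaces the one-sided test behind (4) by two-sided tests.

**Theorem 1** (Outer and Inner Bounds). *Let $y\in\mathbb N^n$, $0<\lambda\le|y|\min_iQ_i$ and $\eta=\sqrt{n/\lambda}$.*

*(a) Suppose $\lambda\ge\lambda_\star$. If $\sqrt{2G_Q(y)}\ge\rho+4\eta$, then $\pi_Q(y)<\epsilon$. If $\sqrt{2G_Q(y)}\le\rho-4\eta$, then $\pi_Q(y)\ge\epsilon$.*

*(b) There is an absolute constant $C_0\ge2$ with the following property. Suppose $n\ge6$ and $\lambda\ge C_0r^2$, and put $\delta(\lambda)=C_0r(\eta+\eta^2)$. If $G_Q(y+\frac12)\ge t+\delta(\lambda)$, then $\pi_Q(y)<\epsilon$. If $G_Q(y+\frac12)\le t-\delta(\lambda)$, then $\pi_Q(y)\ge\epsilon$.*

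The proof is in Appendix A.

Let $\mathcal K=\{\tau Q:\tau\ge0,\ Q\in\mathcal Q\}$, and consider the convex program

$$M(a,u)=\max\Big\{|z|:\ 0\le z\le a,\ \ \mu\in\mathcal K,\ \ \sum_i d(z_i,\mu_i)\le u\Big\}.\tag{5}$$

By (1), this is the largest $|z|$ such that $0\le z\le a$ and $G_Q(z)\le u$ for some $Q\in\mathcal Q$. In particular, $M(x,0)=p(1-\kappa)$. Our main result is that one solution of (5) determines $c^*$ up to a bounded error.

**Theorem 2.** *The following hold for every $p$ and every dataset.*

*(a) Let*
$$c_{\mathrm L}=p-\max\{M(x,t)+8\sqrt n/q,\ \lambda_\star/q\}.$$
*Then $0\le c^*-c_{\mathrm L}\le(3\lambda_\star+8\sqrt n)/q$. If $M(x,t)\ge3\lambda_\star/q$, and in particular if $p(1-\kappa)\ge3\lambda_\star/q$, then*
$$0\le\frac{c^*}p-\frac{c_{\mathrm L}}p\le\frac{19\sqrt n}{q\,p}.$$

*(b) Let $\tilde c=p-M(x+\frac12,t)$. Then*
$$|c^*-\tilde c|\le\frac{C\,(2+\log(1/\epsilon))^2}{q},$$
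*where $C$ does not depend on $n$, $p$, $\epsilon$, the data or the model.*

The proof is in Appendix B.

We next compare both bounds with the separation distance. Let
$$\mathcal H=\{h\ge0:\ \langle h,Q\rangle\ge1\text{ for all }Q\in\mathcal Q\},$$
and let $\mathcal H^*$ be the set of minimizers of $\langle h,\widehat P\rangle$ over $\mathcal H$. For $0<\kappa<1$, put
$$\sigma^2=\min_{h\in\mathcal H^*}\sum_i\widehat P_ih_i(h_i-1).$$

**Theorem 3.** *For every dataset,*
$$0\le\kappa-\frac{c_{\mathrm L}}p\le\frac{\rho}{\sqrt{pq}}+\frac{\lambda_\star}{pq}.$$
*Now fix $\widehat P$ with $0<\kappa<1$, and let $p\to\infty$ with $p\widehat P$ integral. Then $\sigma>0$ and*
$$\kappa-\frac{c^*}p\ \sim\ \kappa-\frac{c_{\mathrm L}}p\ \sim\ \frac{\sigma\rho}{\sqrt p},\qquad\qquad\kappa-\alpha_{\mathrm L}\ \sim\ 2\sigma\sqrt{\frac{n\log p}{p}}.$$
*If $\mathcal Q=\{Q^0\}$ and $A$ is the set of minimizers of $\widehat P_i/Q^0_i$, then $\sigma^2=(1-\kappa)(1/Q^0(A)-1)$.*

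The proof is in Appendix C.

Thus $p\alpha_{\mathrm L}$ does fall short of $c^*$ by order $\sqrt{p\log p}$. Moreover, no lower bound on $c^*/p$ approaches $\kappa$ faster than $c_{\mathrm L}/p$, even by a constant factor.

For a polytope model, (5) can be solved to within one sample in polynomial time. The accuracy in Theorem 2(b) is the best possible at this cost.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every fixed $\epsilon\in(0,\frac12]$ and integer $L\ge1$, computing $c^*$ to within additive error $c_0/q$ is NP-hard. This holds even when $pq\ge L/2$ and $\mathcal Q$ is given as a rational affine image of a cube.*

The proof is in Appendix D.

### E. Discussion

Both composite models proposed in [1] are covered when their ingredients have full support. For mixtures with unknown weights, $q$ is the smallest entry of any component. For a ball $\{Q:D(\widehat Q\|Q)\le u\}$, we have $q>0$ whenever $\widehat Q>0$.

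Suppose a fixed subset of the samples is i.i.d. from some $Q\in\mathcal Q$. That subset is typical with probability at least $1-\epsilon$. Hence $c_{\mathrm L}$ is a lower confidence bound on the number of other samples.

For scale, take the setting of Fig. 2 in [1], where $n=11$, $\epsilon=0.05$ and $Q^0$ is uniform. Theorem 2(a) gives $c^*-c_{\mathrm L}<700$ whenever $p(1-\kappa)\ge20{,}000$. For the "dip" distribution with $\kappa=\frac12$ and $p=10^6$, the leading terms in Theorem 3 put $c^*-p\alpha_{\mathrm L}$ near $45{,}000$.

We have not evaluated the constant in Theorem 2(b), so part (a) is the one to use for numerical certificates. The instances in Theorem 4 have growing $n$ and a composite model, so finer computation remains possible in special cases. When $q=0$ we do not obtain a bounded error, but the logarithm can still be removed.

**Proposition 1.** *Let $u_0=11n+4\log(1/\epsilon)$. For every $Q$ and $y$, if $G_Q(y)\ge u_0$ then $\pi_Q(y)<\epsilon$. Consequently, even when $q=0$, the number $c'=p-M(x,u_0)$ is at most $c^*$. If $\widehat P>0$, it satisfies*
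$$0\le\kappa-\frac{c'}p\le2\sqrt{\frac{u_0}{p\min_i\widehat P_i}}.$$

The proof is at the end of Appendix A.

## III. Related Work

The problem and the use of KL relaxations for it come from [1]. The quantity $\kappa$ is also the mixture index of fit of Rudas, Clogg and Lindsay [3], who gave likelihood-based lower confidence limits for it; see also [4]. Inouzhe [5] gives finite-sample confidence bounds for a population contamination level, where the rate $p^{-1/2}$ cannot be improved. Our $1/p$ rate concerns the computation of the sample quantity $c^*$.

The outer bound of [1] reappears, with its logarithm, in [6]. Sharper tail bounds for the empirical KL divergence were proved in [7], [8], [9], and Proposition 1 is a short consequence of [8]. By (11) below, a fixed threshold other than $t$ leaves an error of order $\sqrt p$ in $c^*$.

The closest work on the exact test is that of Resin [10]. The statistic $T$ in Appendix A is his, up to a factor of two. He proves its $\chi^2$ limit and shows that the acceptance region for $m$ samples has radius $O(\sqrt m)$. For one fixed $Q$, these facts already lead to $\kappa-c^*/p=O(p^{-1/2})$. Abraham [11] gives faster exact $p$-values for a given $Q$, as well as certified numerical bounds. Lin et al. [12] study intersections of the confidence sets defined by the same $p$-value. We know of no earlier bounded-error relaxation for $c^*$ and no earlier hardness result for approximating it.

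Explicit $\chi^2$ approximations for Pearson and power divergence statistics appear in [13], [14], [15]. To prove Theorem 1 we use the recursive quantile coupling of Komlós, Major and Tusnády [16]; Carter [17] uses a similar splitting of the multinomial. Each split is controlled by the inequality of Zubkov and Serov [18], which goes back to Alfers and Dinges. Harremoës and Tusnády [19] emphasized how close the signed root divergence is to a Gaussian. The half count is the correction of Krichevsky and Trofimov [20].

## Appendix A

We prove Theorem 1 from two ingredients: a statistic that orders outcomes as the exact test does, and a coupling with a Gaussian vector.

Put $m=|y|$, $\lambda_i=mQ_i\ge\lambda$, $G=G_Q$ and $R=\sqrt{2G}$. Let $s(u)=\log\Gamma(u+1)-u\log u+u$, with $s(0)=0$. The standard digamma bounds and Stirling's formula give, for $u>0$,

$$0<s'(u)<\min\Big\{\frac1{2u},\ \log\Big(1+\frac1u\Big)\Big\},\qquad 0<s(u)-\tfrac12\log(2\pi u)<\frac1{12u}.\tag{6}$$

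For real $z\ge0$ with $|z|=m$, define
$$T(z)=G(z)+\sum_i\big(s(z_i)-s(\lambda_i)\big)=\sum_i\big[\log\Gamma(z_i+1)-z_i\log\lambda_i+\lambda_i-s(\lambda_i)\big].$$
This function is convex. On count vectors it equals $-\log f_Q$ plus a constant, so $\pi_Q(y)=\mathbb P(T(Y)\ge T(y))$.

Next consider the binomial law with parameters $(N,\theta)$ and distribution function $F$. Put $\nu_0=N\theta$, $\nu_1=N-\nu_0$ and $\nu=\min(\nu_0,\nu_1)$. For $u\in[0,N]$, let
$$g(u)=d(u,\nu_0)+d(N-u,\nu_1),\qquad w(u)=\operatorname{sgn}(u-\nu_0)\sqrt{2g(u)}.$$
With $\Phi$ the standard normal distribution function, the Zubkov–Serov inequality [18] gives

$$\Phi(w(j))\le F(j)\le\Phi(w(j+1)),\qquad j=0,\dots,N-1.\tag{7}$$

(The two endpoint cases follow from $\Phi(-a)\le e^{-a^2/2}$ for $a\ge0$.) Let $Z$ be standard normal, and set $J=F^{-1}(\Phi(Z))$, $W=w(J)$ and $\xi=(W^2-Z^2)/2$. If $N=0$, set $J=W=0$.

**Lemma 1.** *We always have $\|\xi\|_r\le Cr$. In addition:*

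*(i) If $\nu\ge4$ and $\min(|Z|,|W|)\le\sqrt\nu/4$, then $|W-Z|\le2/\sqrt\nu$.*

*(ii) If $\nu\ge r^2$, then $\|\xi\|_r\le C\sqrt{r/\nu}$ and $|\mathbb E\xi|\le C/\nu$.*

*Proof.* Chernoff's bound gives $\mathbb P(W^2/2\ge u)\le2e^{-u}$, so $\|\xi\|_{2r}\le Cr$.

(i) On $I=[\nu/2,N-\nu/2]$ we have $g''\le4/\nu$. Integrating from $\nu_0$ gives $g'^2\le8g/\nu$, so $w'\le2/\sqrt\nu$ on $I$. By (2), $|w(u)|\le\sqrt\nu/4$ forces $u\in[3\nu/4,N-3\nu/4]$, and hence $[u-1,u+1]\subset I$. In particular, the range of the increasing function $w$ contains $[-\sqrt\nu/4,\sqrt\nu/4]$. Whichever of $|Z|$ and $|W|$ is small, (7) now gives $Z=w(u)$ for some $u$ with $|u-J|\le1$, and both $u$ and $J$ lie in $I$.

(ii) Apply (i) when $|Z|\le\sqrt\nu/4$. In the other case $4|Z|/\sqrt\nu>1$. Therefore
$$|\xi|\le C(1+|Z|)/\sqrt\nu+|\xi|\,(4|Z|/\sqrt\nu)^3.$$
By Cauchy–Schwarz, $\|\xi\|_r\le C\sqrt{r/\nu}+Cr^{5/2}\nu^{-3/2}\le C\sqrt{r/\nu}$.

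For the mean, Taylor's formula gives
$$0\le d(1+u,1)-u^2/2+u^3/6\le u^4/3\qquad(u\ge-1).$$
Let $X=J-\nu_0$. Its variance $v\le\nu$ satisfies $1/v=1/\nu_0+1/\nu_1$, so the quadratic term of $g(J)$ has mean exactly $\frac12$. Since $|\mathbb EX^3|\le v$ and $\mathbb EX^4\le3v^2+v$, the other terms contribute at most $C/\nu$. ∎

Take a binary tree whose leaves are the categories, and attach independent standard normals $Z_v$ to its $n-1$ internal nodes. Start with $m$ points at the root and visit the nodes in a fixed order, parents first. Split the count $N_v$ at node $v$ between its children by the construction above, using $Z_v$ and the conditional probabilities under $Q$. The leaf counts then have the law of $Y$. Let $\lambda_v=\mathbb EN_v$, and write $Z=(Z_v)$ and $W=(W_v)$ from now on.

By (1), splitting $v$ raises $\sum_b d(N_b,\lambda_b)$ by $W_v^2/2$, where $b$ runs over the blocks of the current partition of the categories. In particular $R(Y)=\|W\|$.

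**Proof of Theorem 1(a).** Since $5\rho\sqrt\lambda\le(\lambda+25\rho^2)/2$, the hypothesis $\lambda\ge\lambda_\star$ gives $\rho+4\eta\le\sqrt\lambda/5$.

**Step 1:** *If $\|W\|\le\sqrt\lambda/5$ or $\|Z\|\le\sqrt\lambda/5-\sqrt5\,\eta$, then $\|W-Z\|\le\sqrt5\,\eta$.*

We show by induction that $|W_v-Z_v|\le\sqrt{5/\lambda}$. Under either hypothesis, the sum of $W^2$ over the nodes before $v$ is at most $\lambda/25$. So $d(N_v,\lambda_v)\le\lambda/50$, and (2) gives $N_v\ge0.8\lambda_v$. The binomial at $v$ therefore has $\nu\ge0.8\lambda\ge4$ and $\sqrt\nu/4\ge\sqrt\lambda/5$. Lemma 1(i) completes the induction.

**Step 2:** *If $|z|=|z'|=m$ and $R(z)+1.2\eta<\min\{R(z'),\sqrt\lambda/5\}$, then $T(z')>T(z)$.*

Whenever $R(z)\le\sqrt\lambda/5$, we have $z_i\ge0.8\lambda_i$. By (6), (2) and Cauchy–Schwarz,
$$|T(z)-G(z)|\le\frac12\sum_i\Big|\log\frac{z_i}{\lambda_i}\Big|\le\frac12\sum_i\sqrt{\frac{2d(z_i,\lambda_i)}{0.8\lambda}}\le0.6\,\eta R(z).$$
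If $R(z')\le\sqrt\lambda/5$, it follows that
$$2T(z')\ge R(z')(R(z')-1.2\eta)>(R(z)+1.2\eta)R(z)\ge2T(z).$$
Otherwise, apply this to a point of the segment $[z,z']$ where $R=\sqrt\lambda/5$, and use the convexity of $T$.

**Step 3:** *Conclusion.* Suppose $R(y)\ge\rho+4\eta$. On the event $\|Z\|\le\rho+\eta/2$, Step 1 gives $R(Y)<\rho+2.8\eta$, and Step 2 gives $T(Y)<T(y)$. Thus $\pi_Q(y)\le\mathbb P(\|Z\|>\rho+\eta/2)<\epsilon$.

Suppose instead that $R(y)\le\rho-4\eta$. If $T(Y)\le T(y)$, Step 2 gives $R(Y)\le\rho-2.8\eta$, and Step 1 gives $\|Z\|<\rho$. Thus $\mathbb P(T(Y)>T(y))\ge\epsilon$. ∎

**Proof of Theorem 1(b).** Let the root split the categories into sets $A_1,A_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Each subtree has at least $\max(2,n/4)$ internal nodes. Write
$$T(Y)=B+\Delta_1+\Delta_2,\qquad B=\tfrac12\|Z\|^2,\qquad\Delta_j=\sum_{v\in\text{subtree }j}\xi_v+\sum_{i\in A_j}\big(s(Y_i)-s(\lambda_i)\big),$$
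where the root's term $\xi$ is included in $\Delta_1$. Each $\Delta_j$ is independent of the normals in the other subtree.

**Step 1:** *We have $\|\Delta_j\|_r\le\omega:=C_1r(\eta+\eta^2)$ for an absolute constant $C_1$.*

The event $E_v=\{N_v\ge\lambda_v/2\}$ is determined before $v$ is visited, and its complement has probability at most $e^{-\lambda/8}$. Since $\lambda\ge2r^2$ and $e^{-u}\le Cu^{-3}$, Lemma 1 gives
$$\|\xi_v1_{E_v^c}\|_r\le Cre^{-\lambda/(8r)}\le C/\lambda.$$
On $E_v$, Lemma 1(ii) applies conditionally on the past. So $\xi_v1_{E_v}$ is a martingale difference $D_v$ with $\|D_v\|_r\le C\sqrt{r/\lambda}$, plus a term bounded by $C/\lambda$. The martingale inequality $\|\sum D_v\|_r^2\le(r-1)\sum\|D_v\|_r^2$ [21] now bounds the $L^r$ norm of the first sum in $\Delta_j$ by $C(r\eta+\eta^2)$.

For the second sum, write $s(Y_i)-s(\lambda_i)=(Y_i-\lambda_i)/(2\lambda_i)+e_i$. By (6),
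$$|e_i|\le\frac C{\lambda_i}+\frac{C(Y_i-\lambda_i)^2}{\lambda_i^2}+C\lambda_i1\{Y_i<\lambda_i/2\}.$$
Bernstein's inequality gives $\|Y_i-\lambda_i\|_{2r}\le C\sqrt{r\lambda_i}$. Also $\lambda_ie^{-\lambda_i/(8r)}\le Cr^3/\lambda_i^2$. Hence $\|e_i\|_r\le Cr/\lambda$.

Finally, $\sum_{i\in A_j}(Y_i-\lambda_i)/(2\lambda_i)$ is distributed as a sum of $m$ independent centered variables, each bounded by $1/\lambda$, with total variance at most $\eta^2$. By Bernstein's inequality its $L^r$ norm is at most $C(\sqrt r\,\eta+r/\lambda)$. This proves the claim.

**Step 2:** *For $h=K\omega$, with $K$ a large absolute constant,*

$$\mathbb P(T(Y)\ge t+2h)<\epsilon\le\mathbb P(T(Y)>t-2h).\tag{8}$$

Condition on all the normals except those in the subtree opposite to $j$. Then $\Delta_j$ is fixed, and $B$ is a shifted gamma variable with density at most $C/\sqrt n$. For any real $u$,
$$\mathbb P(h<|B-u|\le2|\Delta_j|)\le\mathbb E\Big[1\{2|\Delta_j|>h\}\min\Big(1,\frac{C|\Delta_j|}{\sqrt n}\Big)\Big]\le C\Big(\frac2K\Big)^r\min\Big(1,\frac h{\sqrt n}\Big).$$
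For $K\ge2e$, the event $\mathcal E_u=\{h<|B-u|\le|\Delta_1|+|\Delta_2|\}$ therefore has probability at most $(C/K)\,\epsilon\min(1,h/\sqrt n)$.

A log-concave law with distribution function $F$ and variance $v$ has density at least $\min(F,1-F)/\sqrt{3v}$ [22]. This applies to $B$, for which $v=(n-1)/2$ and $1-F(t)=\epsilon$. Each of the intervals $(t-h,t)$ and $(t,t+h)$ either has mass at least $\epsilon/2$, or has $\min(F,1-F)\ge\epsilon/2$ throughout. So each has mass at least $C^{-1}\epsilon\min(1,h/\sqrt n)$, which exceeds $\mathbb P(\mathcal E_u)$ for large $K$. Now (8) follows from
$$\mathbb P(T(Y)\ge t+2h)\le\mathbb P(B\ge t+h)+\mathbb P(\mathcal E_{t+2h}),$$
$$\mathbb P(T(Y)>t-2h)\ge\mathbb P(B>t-h)-\mathbb P(\mathcal E_{t-2h}).$$

**Step 3:** *Passing from $T(y)$ to $S=G(y+\frac12)$.* Put $z=y+\frac12$. Uniformly in $y_i\ge0$,
$$\log y_i!=z_i\log z_i-z_i+\tfrac12\log2\pi+O(1/z_i).$$
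Together with (6), this gives $T(y)=\sum_i[d(z_i,\lambda_i)+O(1/z_i+1/\lambda)]$.

If $z_i<\lambda_i/2$, then $d(z_i,\lambda_i)\ge\lambda/8$. So in all cases $1/z_i\le(2+16d(z_i,\lambda_i))/\lambda$. By (1), (2) and $m\ge n\lambda$, the sum $\sum_id(z_i,\lambda_i)$ lies between $S$ and $S+\eta^2$. Hence
$$|T(y)-S|\le C_2(n+S)/\lambda$$
for an absolute constant $C_2$. By (3), $(n+t)/\lambda\le Cr\eta^2$. For large $C_0$ we conclude that $S\ge t+\delta(\lambda)$ implies $T(y)\ge t+2h$, and that $S\le t-\delta(\lambda)$ implies $T(y)\le t-2h$. Apply (8). ∎

**Proof of Proposition 1.** If $y$ has a point outside the support of $Q$, then $\pi_Q(y)=0$. Otherwise restrict to that support. By (6), $s'(u)\le u^{-1/2}$. So (2) gives $|s(a)-s(b)|\le2\sqrt{d(a,b)}$, and hence $|T-G|\le2\sqrt{nG}$.

It follows that $T(Y)\ge T(y)$ implies $\sqrt{G(y)}\le\sqrt{G(Y)}+2\sqrt n$. When $G(y)\ge u_0$, this forces $G(Y)\ge1.5n+2\log(1/\epsilon)$. Agrawal [8] proved that $\mathbb Ee^{G(Y)/2}\le2^{n-1}$, so $\pi_Q(y)\le2^{n-1}e^{-0.75n}\epsilon<\epsilon$.

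For the rate, let $(z,Q)$ attain $M=M(x,u_0)$, and put $\zeta=\sqrt{u_0/\min_ix_i}$. By (2), $\sqrt{MQ_i}\le\sqrt{x_i}+\sqrt{u_0}\le(1+\zeta)\sqrt{x_i}$. Thus $p(1-\kappa)\ge M/(1+\zeta)^2\ge M-2\zeta p$. ∎

## Appendix B

The proof of Theorem 2 has three steps. We first bound the cost of lowering the threshold in (5) and of rounding its solution. We then combine these bounds with each part of Theorem 1.

**Step 1: Shrinking and rounding.**

**Lemma 2.** *Let $Q\in\mathcal Q$, $0\le z\le a$, $G_Q(z)\le u$ and $\Lambda=q|z|$.*

*(i) For $0\le u'<u$ there is $z'$ with $0\le z'\le z$, $G_Q(z')\le u'$ and*
$$q(|z|-|z'|)\le\frac{u-u'}u\min\{\Lambda,\sqrt{2u\Lambda}\}\le2\big(\sqrt{2u}-\sqrt{2u'}\big)\sqrt\Lambda.$$

*(ii) If $\Lambda\ge2$, there is $z'$ with $0\le z'\le a$, $a-z'\in\mathbb N^n$, $|z'|\ge|z|-n$ and $G_Q(z')\le u+n/(4\Lambda)$.*

*Proof.* Let $\mu=|z|Q$.

(i) By (2), $z_i\ge\mu_i-\sqrt{2u\mu_i}$. Thus $z\ge\tau Q$ for $\tau=(|z|-\sqrt{2u|z|/q})_+$. Take $z'=\frac{u'}uz+(1-\frac{u'}u)\tau Q$, and use convexity together with $G_Q(\tau Q)=0$.

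(ii) Raise each $z_i$ to $\max\{z_i,\min(a_i,\mu_i)\}$. This does not increase $d(z_i,\mu_i)$. Now each coordinate equals $a_i$ or is at least $\mu_i\ge\Lambda$. Round each coordinate of the second kind, at random and without bias, to one of its two neighbors in $a_i-\mathbb N$. The variance is at most $\frac14$, and between the neighbors the second derivative of $d(\cdot,\mu_i)$ is at most $2/\Lambda$. So the expected increase is at most $1/(4\Lambda)$ per coordinate. Choose an outcome no worse than the mean and apply (1). ∎

**Step 2: Proof of part (a).** Write $M=M(x,t)$. Let $y\le x$ be typical for $Q$ with $|y|=m^*$, and put $\lambda=qm^*$. If $\lambda\ge\lambda_\star$, Theorem 1(a) gives $\sqrt{2G_Q(y)}<\rho+4\sqrt{n/\lambda}$. Lemma 2(i) with $u'=t$ then gives $M\ge m^*-8\sqrt n/q$. Otherwise $m^*<\lambda_\star/q$. In both cases $c_{\mathrm L}\le c^*$.

For the other direction, let $(z,Q)$ attain $M$ and put $\Lambda=qM$. If $\Lambda<3\lambda_\star$, then $c^*-c_{\mathrm L}\le p-c_{\mathrm L}\le(3\lambda_\star+8\sqrt n)/q$.

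Suppose $\Lambda\ge3\lambda_\star$. Then $\Lambda\ge120\sqrt n\ge150$, so $\rho'=\rho-5\sqrt{n/\Lambda}$ is nonnegative by (3). Shrink $z$ to the threshold $\rho'^2/2$ by Lemma 2(i), losing at most $10\sqrt n/q$ of its mass. Then round by Lemma 2(ii), losing at most $n\le1/q$ more. This gives a count vector $y\le x$ with $|y|\ge M-11\sqrt n/q$.

Both before and after rounding, the mass is at least $\lambda/q$, where now $\lambda=0.9\Lambda\ge\lambda_\star$. With $\eta=\sqrt{n/\lambda}$,
$$\sqrt{2G_Q(y)}\le\rho-5\sqrt{0.9}\,\eta+\eta/\sqrt2\le\rho-4\eta.$$
By Theorem 1(a), $y$ is typical. Hence $m^*\ge M-11\sqrt n/q$, and $c^*-c_{\mathrm L}\le19\sqrt n/q$.

**Step 3: Proof of part (b).** Write $\widetilde M=M(x+\frac12,t)$, and suppose first that $n\ge6$. For $u\ge t$ and $\Lambda\le2\lambda$, (3) gives

$$\frac{\delta(\lambda)}u\min\{\Lambda,\sqrt{2u\Lambda}\}\le C_0r\Big(2\sqrt{\frac nu}+\frac{2n}u\Big)\le Cr.\tag{9}$$

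Here the term $\eta$ of $\delta(\lambda)$ is paired with $\sqrt{2u\Lambda}$, and the term $\eta^2$ with $\Lambda$. This is where the dependence on $n$ disappears.

Let $y\le x$ be typical for $Q$ with $|y|=m^*$, and put $\lambda=qm^*$. If $\lambda<C_0r^2$, then trivially $m^*\le\widetilde M+C_0r^2/q$. Otherwise $z=y+\frac12$ satisfies $q|z|\le2\lambda$, and $G_Q(z)<t+\delta(\lambda)$ by Theorem 1(b). Lemma 2(i) and (9) give $m^*\le\widetilde M+Cr/q$.

Conversely, let $(z,Q)$ attain $\widetilde M$ and put $\Lambda=q\widetilde M$. We may assume $\Lambda\ge C_3r^2$ for a large absolute constant $C_3$, since otherwise $\widetilde M\le m^*+C_3r^2/q$. Put $\lambda=\Lambda/2$. For large $C_3$ we have $\lambda\ge C_0r^2$ and $2\delta(\lambda)\le n/12\le t$.

Shrink $z$ to the threshold $t-2\delta(\lambda)$. By (9) this loses at most $Cr/q$ of its mass, with $C$ independent of $C_3$. Then round with $a=x+\frac12$. The result is $y+\frac12$ for a count vector $y\le x$ satisfying
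$$|y|\ge\widetilde M-Cr/q-3n/2\ge\lambda/q,\qquad G_Q(y+\tfrac12)\le t-2\delta(\lambda)+\frac n{4\lambda}\le t-\delta(\lambda).$$
By Theorem 1(b), $y$ is typical, so $m^*\ge\widetilde M-Cr/q$.

Finally let $n\le5$. Then $t\le Cr$, and part (a) gives $|m^*-M|\le Cr/q$. Since $M\le\widetilde M$, it remains to bound $\widetilde M-M$. Let $(z,Q)$ attain $\widetilde M$ and put $\Lambda=q\widetilde M$. If $\Lambda\le8t+1$, the difference is at most $Cr/q$. Otherwise (2) gives $z_i\ge\Lambda/2$ for every $i$. Then $(1-1/\Lambda)z\le z-\frac12\le x$, and homogeneity gives $M\ge\widetilde M-1/q$. ∎

## Appendix C

We prove Theorem 3. Lemma 2(i) with $u'=0$ gives $0\le M(x,t)-p(1-\kappa)\le\rho\sqrt{p/q}$. Since $8\sqrt n\le\lambda_\star$, the first claim follows. For the rest we expand $M(\widehat P,u)$ at $u=0$.

**Step 1: Duality.** Since $\kappa<1$ and $q>0$, we have $\widehat P>0$. For any positive vector $P$, Lagrange duality gives
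$$V(P):=\max\{|\mu|:\mu\in\mathcal K,\ \mu\le P\}=\min_{h\in\mathcal H}\langle h,P\rangle.$$
Here $V(\widehat P)=1-\kappa$, and $\mathcal H^*$ is compact and convex. Let $h$ attain $\sigma^2$, and let $\mu^*$ be any maximizer for $V(\widehat P)$. Both inequalities in $|\mu^*|\le\langle h,\mu^*\rangle\le\langle h,\widehat P\rangle$ are equalities. So $h_i\mu_i^*=h_i\widehat P_i$ for all $i$, and

$$\sum_i\mu_i^*(h_i-1)=0,\qquad\sum_i\mu_i^*(h_i-1)^2=\sigma^2.\tag{10}$$

If $\sigma=0$, then $h\equiv1$ and $\kappa=0$. Hence $\sigma>0$.

**Step 2: The expansion.** We claim that, as $u\to0$,

$$M(\widehat P,u)=1-\kappa+\sigma\sqrt{2u}+o(\sqrt u).\tag{11}$$

For the upper bound, let $(z,\mu)$ be feasible and let $\theta>0$ be small. Put $b_i=(1-\theta h_i)/(1-\theta)$ and $\ell(\theta)=-\log(1-\theta)$. We have $d(z_i,\mu_i)\ge z_i\log b_i-\mu_i(b_i-1)$. Also $\sum_i\mu_i(b_i-1)\le0$, because $h\in\mathcal H$. Summing gives $u\ge|z|\ell(\theta)-\sum_i\widehat P_i\ell(\theta h_i)$, so
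$$|z|\le1-\kappa+u/\theta+\theta\sigma^2/2+O(\theta^2).$$
Take $\theta=\sqrt{2u}/\sigma$.

For the lower bound, put instead $b_i=1+\theta(h_i-1)$, and let $\mu^\theta$ attain $V((b_i\widehat P_i)_i)$. By Danskin's theorem,
$$|\mu^\theta|=1-\kappa+\theta\min_{h'\in\mathcal H^*}\sum_i\widehat P_ih_i'(h_i-1)+o(\theta).$$
The minimum equals $\sigma^2$, because $h$ is the point of $\mathcal H^*$ with least $L^2(\widehat P)$ norm. Every limit point of $\mu^\theta$ as $\theta\to0$ is a maximizer for $V(\widehat P)$, and so satisfies (10). The vector with entries $z_i=\mu_i^\theta/b_i\le\widehat P_i$ therefore has
$$|z|=1-\kappa+\theta\sigma^2+o(\theta),\qquad\sum_id(z_i,\mu_i^\theta)=\theta^2\sigma^2/2+o(\theta^2).$$
This proves (11).

**Step 3: The rates.** Since $M(x,t)=pM(\widehat P,t/p)$, the statements about $c^*$ and $c_{\mathrm L}$ follow from (11) and Theorem 2(a).

The left side of (4) is convex in $m$, vanishes up to $p(1-\kappa)$, and increases strictly afterwards. So for large $p$, the value $m=p(1-\alpha_{\mathrm L})$ lies in $(p(1-\kappa),p)$ and satisfies (4) with equality. It thus equals $M(x,u)$ for some $u\sim2n\log p$, and (11) applies again.

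If $\mathcal Q=\{Q^0\}$, then $\mathcal H^*$ consists of the $h\ge0$ supported on $A$ with $\langle h,Q^0\rangle=1$. The element of least norm is $1_A/Q^0(A)$, which gives the stated value of $\sigma^2$. ∎

## Appendix D

We prove Theorem 4 by reduction from maximum cut. There are constants $0<b<a\le1$ for which it is NP-hard to distinguish multigraphs with $N$ edges and a cut of size at least $aN$ from those whose cuts all have size at most $bN$ [23].

Let $\gamma$ be the reciprocal of a large integer depending only on $a-b$. We may take $N$ large in terms of $\gamma$, $L$ and $\epsilon$. The constants in terms of the form $O(\gamma^j\cdots)$ are absolute.

**Step 1: Poisson estimates.** The Poisson law with mean $\lambda$ gives $j$ the probability $e^{-\iota(j,\lambda)}$, where $\iota(j,\lambda)=d(j,\lambda)+s(j)\ge0$. For $|\tau|\le2\gamma$,
$$\iota(L,L+\tau)=s(L)+O(\gamma^2/L),\qquad\iota(L-1,L+\tau)=s(L)+\tau/L+O(\gamma^2/L).\tag{12}$$
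The smaller of these two values is $\min_j\iota(j,L+\tau)$, since the mode is $L$ or $L-1$.

Let $J$ have this Poisson law, with entropy $H(\lambda)$. Differentiation gives
$$H'=\mathbb E\log\frac{J+1}\lambda\in\Big[0,\frac1\lambda\Big],\qquad H''=\mathbb E\log\frac{J+2}{J+1}-\frac1\lambda\in\Big[-\frac1\lambda,0\Big],\tag{13}$$
where we used Jensen's inequality and $\mathbb E(J+1)^{-1}\le1/\lambda$. Also $0\le H(L)-s(L)\le1$. The lower bound holds because $L$ is a mode, and the upper bound follows from (2) and the concavity of $s$.

**Step 2: The instance.** Put $m_0=LN/\gamma^2$, and fix a rational $\beta\in(0,3]$ with
$$\beta=2\big(H(L)-s(L)\big)+\gamma(a+b)/(2L)+O(\gamma^2/L).$$
Give each vertex $i$ a variable $v_i\in[-1,1]$. Orient each edge $e=ij$ and put $u_e=(v_i-v_j)/2$. By convexity, the maximum of $\sum_e|u_e|$ is the size of a maximum cut. The categories are as follows.

| Category | Count in $x$ | $m_0$ times model probability |
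|---|---|---|
| $e^+$ and $e^-$, for each edge $e$ | $L$ each | $L\pm\gamma u_e$ |
| empty | $0$ | $\beta N$ |
| reservoir | $m_0-(2L-1)N$ | $m_0-(2L+\beta)N$ |

Then $p=m_0+N$ and $q\ge(L-\gamma)/m_0\ge\gamma^2/(2N)$. In particular $pq\ge L/2$.

**Step 3: The null distribution.** Let $Q\in\mathcal Q$, $p-2N\le m\le p$ and $\lambda_i=mQ_i$. Since $|m/m_0-1|\le\gamma^2/L$,
$$\lambda_{e^\pm}=L\pm\gamma u_e+O(\gamma^2),\qquad\lambda_{\rm empty}=\beta N+O(\gamma^2N/L).$$
Among vectors of total $m$, the function $I(y)=\sum_i\iota(y_i,\lambda_i)$ equals $-\log f_Q(y)$ plus a constant.

Suppose first that the counts are independent Poisson variables with means $\lambda_i$. The two large categories contribute terms with second moment $O(\log^2N)$, so $I$ has variance $O(N)$. By Chebyshev's inequality, $I$ deviates from its mean by $N^{0.9}$ with probability $O(N^{-0.8})$. The multinomial $Y$ is obtained by conditioning on the total being $m$, an event of probability of order $N^{-1/2}$. Using (13), we conclude that with probability $1-o(1)$, uniformly in $Q$ and $m$,

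$$I(Y)=2NH(L)+O(\gamma^2N/L).\tag{14}$$

**Step 4: The gap.** By (12), the pair $e^\pm$ contributes at least $2s(L)-\gamma|u_e|/L-O(\gamma^2/L)$ to $I(y)$, for any $y\le x$ with $|y|=m$. The empty category contributes $\lambda_{\rm empty}$, and the reservoir contributes a nonnegative amount. On the event (14),

$$I(y)-I(Y)\ge\frac\gamma L\Big(\frac{a+b}2N-\sum_e|u_e|-O(\gamma N)\Big).\tag{15}$$

Suppose every cut has size at most $bN$. For small $\gamma$ the right side of (15) is positive, so $\pi_Q(y)=o(1)$ uniformly over all such $y$, $m$ and $Q$. Hence $c^*>2N$.

Suppose instead that some cut has size at least $aN$, and take the corresponding $Q$. In each pair, discard one point from the category of smaller probability, breaking ties arbitrarily. The resulting $y$ has total $m_0$, and by (12) each pair attains its lower bound up to $O(\gamma^2/L)$. By (2) and (6), the reservoir contributes at most $2(1+\beta)^2N^2/m_0+O(\log N)=O(\gamma^2N/L)$. So (15) holds with equality up to its error term, and $I(y)<I(Y)$ with probability $1-o(1)$. Thus $y$ is typical and $c^*\le N$.

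An estimate of $c^*$ with error at most $N/2$ distinguishes the two cases. Since $\gamma^2/(4q)\le N/2$, the theorem holds with $c_0=\gamma^2/4$. ∎
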